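# The Unavoidable Predictability of Periodic Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a sequence of period $n$ can hide from the set of all $K$-state predictors. On a random sequence, none of them beats chance by more than $O(\sqrt{K\ln K/n})$. We show that *every* sequence concedes an advantage of this order when $C\ln^2 n\le K\le n/\ln^3 n$. The square root law breaks down near $\ln n$ states: below $c\ln n/\ln\ln n$ states we construct sequences that hide polynomially better than random ones. Hiding perfectly is also possible, but the shortest period that achieves it is doubly exponential in $K$. Over $q$ letters, the period must be divisible by every integer up to $q^{K-2}$. Thus $\log_q\ln n+O(1)$ states always suffice to beat chance.

## I. Introduction

A predictor with little memory cannot store a long repeating pattern. It may still notice enough of the pattern to do better than guessing. We would like to know how much it is guaranteed to notice, however the pattern was chosen.

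Macleod [1] raised this problem under the name of *relative complexity*, while studying the weighted majority of all finite state predictors. He asked for the curve relating the number of states $K$ to the error on a sequence of period $n$, and marked its values at $K=1$, $n-1$ and $n$. We study the worst case of this curve. We use the predictors of [1], but not its claimed equivalence with back propagation.

The closest earlier results come from repeated games. A counting argument, going back to Ben-Porath [2] and Neyman [3], shows that a random sequence is nearly unpredictable when $K\ln K$ is small compared with $n$. Gossner and Hernández [4] showed that almost every sequence can be predicted almost perfectly once $K\ln K/n$ exceeds a constant. Both results concern typical sequences. They leave open whether a carefully designed sequence can hide better than a random one. For circuits attacking a pseudorandom generator, De, Trevisan and Tulsiani [5] proved that a square root advantage is unavoidable. A circuit, however, may reread its input and has far more working memory than an automaton of the same size.

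When memory is allowed to grow without bound, automata predict no better than finite windows on the past [6], and the same holds for probabilistic and quantum automata [7]. A fixed window is easy to hide from. A de Bruijn sequence of period $qK$ holds a window with $K$ possible contents exactly to chance; see [8] for related sequences. We will find that automata with the same number of states are much harder to hide from.

Our main construction borrows two ideas. From [5] we take the use of a hash followed by a table of corrections. From [4] we take the observation that the destination of one transition can store about $\log K$ bits. The new difficulties are to hash with few states, to keep in step with a period that is too long to count, and to cope with arbitrary repetitions inside the sequence.

## II. Finite State Predictors on Periodic Input

Fix the alphabet $A=\{0,\dots,q-1\}$ with $q\ge2$. The positive constants $c$ and $C$, and those hidden in $O(\cdot)$, depend only on $q$ and may change from line to line.

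**Definition 1 (Predictor).** A *table* is a finite set of states with a transition $s\mapsto s\cdot a$ for each letter $a$. A *predictor* consists of a table, a starting state, and a prediction $p(s)\in A$ of the next letter for each state $s$.

For $x\in A^n$ the input is $xxx\cdots$. We do not require $n$ to be the least period. The pair (active state, time modulo $n$) eventually repeats a cycle. Let $\nu(s,a)$ be the fraction of steps of this cycle at which $a$ is read in state $s$. Put
$$\nu(s)=\sum_a\nu(s,a),\qquad d(s,a)=\nu(s,a)-\nu(s)/q .$$

**Definition 2 (Advantage).** The *advantage* of a predictor is its long run accuracy minus $1/q$, which equals $\sum_s d(s,p(s))$. We write $\gamma_K(x)$ for the largest advantage obtainable with at most $K$ states, and
$$\Gamma(n,K)=\min_{x\in A^n}\gamma_K(x).$$

Thus the best predictor makes $n(1-1/q-\Gamma(n,K))$ errors per period on the hardest sequence.

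For each $s$ the numbers $d(s,a)$ sum to zero. Their maximum is therefore non-negative, and at least $1/q$ times their largest absolute value. Predicting a maximising letter in each state gives
$$\sum_s\max_a|d(s,a)|\le q\,\gamma_K(x) \tag{1}$$
for every table with at most $K$ states and every starting state. In particular, $\gamma_K(x)=0$ exactly when every state of every such table reads all letters equally often on its cycle.

## III. The Shape of the Curve

We can now pose our question:

> **How much better than chance are $K$ states guaranteed to do on a sequence of period $n$?**

The next three sections give the following picture for large $n$.

| Number of states | $\Gamma(n,K)$ | Theorem |
|---|---|---|
| $K\le c\ln\ln n/\ln\ln\ln n$ | zero for infinitely many $n$ | 2 |
| $\log_q\ln n+C\le K\le c\ln n/\ln\ln n$ | positive, but at most $n^{-3/5}$ | 2, 3 |
| $C\ln n\le K\le C\ln^2n$ | $n^{-1/2}$, up to powers of $\ln n$ | 1 |
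| $C\ln^2n\le K\le n/\ln^3n$ | $\Theta\big(\sqrt{K\ln K/n}\big)$ | 1 |

## IV. Revealing the Square Root

**Theorem 1.** *Let $n,K\ge2$.*

- *(a) $\Gamma(n,K)\le C\sqrt{K\ln K/n}$.*
- *(b) If $K\ge C\ln n$, then $\Gamma(n,K)\ge c/\sqrt{n\ln n}$.*
- *(c) If $C\ln^2n\le K\le n/\ln^3n$, then $\Gamma(n,K)\ge c\sqrt{K\ln K/n}$.*

Part (a) is the known counting argument. There are $N_0=K^{qK}q^KK$ predictors on $K$ states, and smaller ones can be padded. For uniformly random $x$, the number of correct predictions that any one of them makes in the first period is binomial with mean $n/q$. By Hoeffding's inequality, it exceeds $n/q+\sqrt{n\ln N_0}$ with probability at most $N_0^{-2}$. So some $x$ avoids all $N_0$ events. Every later period is the first period for another starting state, which proves (a).

For the lower bounds, fix any $x\in A^n$ and write $\gamma=\gamma_K(x)$. In part (b), let $L=\lceil40\ln n\rceil$. In part (c), put $g=\lfloor\frac12\log_2K\rfloor$ and let $L$ be the least multiple of $g$ that is at least $40\ln n$. In both cases $40\ln n\le L\le42\ln n$. Both claimed bounds are at most $c/\ln n$, so we may assume that
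$$\gamma\le\frac1{56q^3L}. \tag{2}$$

### A Clock

Choose $b$ with $L\le q^b<qL$.

**Definition 3 (Clock).** The clock has counting states $t_0,\dots,t_{3L-1}$ and waiting states $z_0,\dots,z_{b-1}$. It starts at $t_0$, passes through the counting states in order whatever it reads, and then enters $z_0$. From $z_i$ the letter $0$ leads to $z_{i+1}$, where $z_b=t_0$, and every other letter leads to $z_0$.

The clock has at most $4L\le K$ states. A *block* is one passage through the counting states, and $B_i$ denotes the $i$th letter read in block $B$. Different blocks may spell the same word. Let $R$ be the number of blocks on the cycle and put $r=\nu(t_0)$.

**Lemma 1.** *We have $r\ge1/(7qL)$ and $R\le2n/L$.*

*Proof.* Since $\nu(z_{i+1})=\nu(z_i,0)$, we have $\nu(z_i)\le q(\nu(z_{i+1})+|d(z_i,0)|)$. With (1), this gives $\nu(z_i)\le q^{b-i}(r+q\gamma)$. Summing the frequencies of all states,
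$$1\le3Lr+2qL(r+q\gamma).$$
By (2), $r\ge1/(2L(3+2q))\ge1/(7qL)$.

Let $\varphi_i$ be the frequency of the word $0^i$ in the input. Apply (1) to the table that counts trailing zeros up to $b$. This gives $\varphi_{i+1}\le\varphi_i/q+q\gamma$ for $i<b$, so $\varphi_b\le q^{-b}+2q\gamma\le2/L$. The blocks on the cycle start at distinct times modulo $n$, and each is preceded by $0^b$. Hence $R\le n\varphi_b$. ∎

The cycle has length $R/r$. A *refinement* of the clock replaces each $t_i$ with $i\ge1$ by one or more copies, whose transitions lead to copies of the next clock state. Since $t_0$ is not split, a refinement has the same blocks and the same cycle length as the clock.

### Choosing the Moment to Predict

Let $M_B(i)$ be the number of blocks on the cycle that agree with $B$ in their first $i$ letters. For $L\le\ell<2L$, let $H_B(\ell)$ be the largest $j\in\{0,\dots,L\}$ with
$$M_B(\ell+j)\ge\tfrac34M_B(\ell).$$
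This measures how far ahead the first $\ell$ letters foretell the block. The next lemma says that a short horizon is usually compensated by many repetitions.

**Lemma 2.** *There is an $\ell\in\{L,\dots,2L-1\}$ for which at least $3R/4$ blocks satisfy*
$$H_B(\ell)\sqrt{M_B(\ell)}\ge L/64. \tag{3}$$

*Proof.* Fix $B$, and give each $\ell$ the level $i=\lfloor\log_{4/3}M_B(\ell)\rfloor$. As $M_B$ is non-increasing and lies between $1$ and $n$, each level is an interval. There are at most $1+\log_{4/3}n\le5\ln n\le L/8$ levels.

If $\ell$ is followed by $j$ further members of its level, then $H_B(\ell)\ge j$. So (3) fails at no more than $1+(L/64)(3/4)^{i/2}$ members of level $i$. Since $\sum_{i\ge0}(3/4)^{i/2}<8$, it fails for at most $L/4$ values of $\ell$ in all. Averaging over $B$ finishes the proof. ∎

Fix this $\ell$, and call the blocks satisfying (3) *good*. The *class* of $u\in A^\ell$ is the set of blocks beginning with $u$, and $M_u$ is its size. Write $H_B=H_B(\ell)$.

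Draw two independent uniform guesses $\alpha,\alpha'\in A^L$ for the next $L$ letters, and compare them on each class:
$$F_j(u)=\sum_{B\text{ in class }u}\big(\mathbf 1[B_{\ell+j}=\alpha_j]-\mathbf 1[B_{\ell+j}=\alpha'_j]\big).$$
Suppose that $B$ is in class $u$ and $1\le j\le H_B$. At least three quarters of the class has the letter $B_{\ell+j}$ at position $\ell+j$. With probability $2(q-1)/q^2\ge1/q$, exactly one of $\alpha_j,\alpha_j'$ equals that letter. Therefore
$$\Pr\big[\,|F_j(u)|\ge M_u/2\,\big]\ge1/q. \tag{4}$$

### One Prediction per Block

We now prove (b). A good block has $H_B\ge1$, so (4) gives
$$\sum_u\mathbb E F_1(u)^2\ge\frac{3R}{16q}.$$
Take independent uniform signs $\xi(i,a)$ and put $\chi(u)=\prod_{i\le\ell}\xi(i,u_i)$. Then $\mathbb E\chi(u)\chi(u')=0$ for $u\ne u'$. Hence some choice of signs and guesses has
$$\Big|\sum_u\chi(u)F_1(u)\Big|\ge c\sqrt R .$$

Refine the clock by giving each of $t_1,\dots,t_\ell$ two copies, which carry the partial product of the signs. This uses at most $6L\le K$ states. If $s_{+1}$ and $s_{-1}$ are the copies of $t_\ell$, then
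$$\frac rR\sum_u\chi(u)F_1(u)=\sum_{\sigma=\pm1}\sigma\big(d(s_\sigma,\alpha_1)-d(s_\sigma,\alpha'_1)\big).$$
By (1), the right side has absolute value at most $2q\gamma$. Lemma 1 now gives $\gamma\ge cr/\sqrt R\ge c/\sqrt{nL}$, which is (b).

### Spreading Out the Blocks

For (c), take $C$ large enough that $K\ge64L^2$ and $K\ge8q$. Choose $k$ with $K/(8q)<q^k\le K/8$. Then $1\le k<L$. Put $h=\ell-k$, and write the first $\ell$ letters of a block as $yv$, with $|y|=h$ and $|v|=k$. Let $R_v$ be the number of blocks with a given $v$.

Consider the refinement that remembers the part of $v$ read so far. It has at most $4L+q^k\le K$ states. Let $P(z)$ be the fraction of blocks whose $v$ begins with $z$. The state remembering $z$ has $d(z,a)=r(P(za)-P(z)/q)$. Applying the triangle inequality one letter at a time, and then (1), (2) and Lemma 1,
$$\sum_{v}|P(v)-q^{-k}|\le\sum_{|z|<k}\sum_a|P(za)-P(z)/q|\le\frac{q^2\gamma}r\le\frac18 .$$
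If $P(v)>2q^{-k}$, then $P(v)\le2(P(v)-q^{-k})$. Such words $v$ therefore account for at most $R/4$ blocks. Consequently,
$$\text{at least }R/2\text{ blocks are good and have }R_v\le2Rq^{-k}. \tag{5}$$

We will need a single hash to work for many sums at once. The second moment used for (b) is not enough for that, so we use the following lemma, which is proved in the Appendix.

**Lemma 3.** *For each $h\ge1$ there is a random function $\chi:A^h\to\{\pm1\}$, computable from left to right with at most $4h$ states at each step, such that every $F:A^h\to\mathbb R$ satisfies*
$$\mathbb E\Big|\sum_y\chi(y)F(y)\Big|\ge\frac13\Big(\sum_yF(y)^2\Big)^{1/2}.$$

### Many Predictions per Block

Take $\chi$ from Lemma 3, independently of $\alpha$ and $\alpha'$. Divide $\{1,\dots,L\}$ into $g$ groups of equal size. Our predictor is a refinement with three stages.

1. It reads $y$ and keeps only $\sigma=\chi(y)$. This takes at most $4h^2\le16L^2$ states.
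2. It reads $v$, remembering $\sigma$ and the letters of $v$ so far. This takes at most $2q^k$ states. The transition on the last letter selects a label in $\{0,1\}^g$, which may depend arbitrarily on $(\sigma,v)$.
3. It keeps only this label for $L$ steps. For letter $\ell+j$ it predicts $\alpha_j$ or $\alpha_j'$, according to the bit of the label for the group containing $j$. This takes $L2^g\le L\sqrt K$ states.

The total number of states is at most $4L+16L^2+2q^k+L\sqrt K\le K$. Each state outside the third stage predicts its most frequent letter, and so contributes a non-negative amount to the advantage.

Fix $\chi$, a pair $(\sigma,v)$ and a group $J$. Over the blocks with this pair, the guess $\alpha$ scores
$$Z=\sum_B\sum_{j\in J}\big(\mathbf 1[B_{\ell+j}=\alpha_j]-1/q\big).$$
Define $Z'$ in the same way for $\alpha'$, and set the bit to select the larger score. Both scores have mean zero, so
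$$\mathbb E\max(Z,Z')=\tfrac12\mathbb E|Z-Z'|.$$
Moreover,
$$Z-Z'=\sum_{j\in J}D_j(\sigma,v),\qquad D_j(\sigma,v)=\sum_{y:\,\chi(y)=\sigma}F_j(yv).$$
The terms $D_j$ are independent and symmetric. Khintchine's inequality, in the form (10) of the Appendix, and Cauchy–Schwarz give
$$\mathbb E|Z-Z'|\ge\sqrt{\frac g{3L}}\sum_{j\in J}\mathbb E|D_j(\sigma,v)|.$$

Let $S$ be the total of the selected scores. We sum over $\sigma$, $v$ and $J$, and average over $\chi$ as well. With $v$ ranging over the words with $R_v>0$,
$$
\begin{aligned}
\mathbb ES&\ge c\sqrt{g/L}\,\sum_{v,j}\mathbb E\Big|\sum_y\chi(y)F_j(yv)\Big|\\
&\ge c\sqrt{g/L}\,\sum_{v,j}\mathbb E\Big(\sum_yF_j(yv)^2\Big)^{1/2}\\
&\ge c\sqrt{g/L}\,\sum_{v,y}\sqrt{M_{yv}/R_v}\,\sum_j\mathbb E|F_j(yv)|.
\end{aligned}
$$
The three lines use the triangle inequality, Lemma 3, and Cauchy–Schwarz with $\sum_yM_{yv}=R_v$. By (4), every non-empty class $u$ satisfies
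$$\sum_j\mathbb E|F_j(u)|\ge\frac{M_u}{2q}\max_{B\text{ in class }u}H_B\ge\frac1{2q}\sum_{B\text{ in class }u}H_B .$$
We keep only the blocks in (5) and apply (3):
$$\mathbb ES\ge c\sqrt{\frac gL}\cdot\frac R2\cdot\frac L{64}\sqrt{\frac{q^k}{2R}}\ge c\sqrt{gLRq^k}.$$

Fix $\chi$, $\alpha$ and $\alpha'$ for which $S$ is at least its mean. The resulting deterministic predictor has advantage at least $Sr/R$. By Lemma 1,
$$\gamma\ge c\sqrt{\frac{gq^k}{LR}}\ge c\sqrt{\frac{K\ln K}n}.$$
This completes the proof of Theorem 1. ∎

## V. Hiding Perfectly

**Theorem 2.** *Let $K\ge3$.*

- *(a) If $\Gamma(n,K)=0$, then $n$ is divisible by every positive integer up to $q^{K-2}$.*
- *(b) There is an $n\le\exp(K^{CK})$ with $\Gamma(n,K)=0$.*

By Chebyshev's estimate, $\operatorname{lcm}(1,\dots,h)\ge e^{ch}$ for $h\ge2$. So the shortest period $n_K$ that holds every $K$-state predictor to chance satisfies
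$$\exp(cq^K)\le n_K\le\exp(K^{CK}).$$
Inverting these bounds gives the first row of the table in Section III, and the positivity in the second.

### Divisibility

Suppose that $\gamma_K(x)=0$. Put $m=K-1$. Choose any digits $\delta_1,\dots,\delta_m\in\{0,\dots,q-1\}$ with $\delta_1=0$, and let $\Delta=\sum_i\delta_iq^{m-i}$. Define a table on the states $1,\dots,m,*$ as follows.

- From $i$, the letters $1,\dots,\delta_i$ lead to $*$.
- From $i<m$, the letter $0$ leads to $i+1$.
- Every other transition leads to $1$.

The word $11$ sends every state to $1$. This word occurs in the input, by (1) applied to the two-state table that records whether the last letter was $1$. Hence the cycle of our table has length exactly $n$.

Every state on the cycle reads all letters equally often. The set of these states is therefore closed under transitions, and so it contains $m$. Suppose that $m$ reads each letter $\kappa$ times. State $i+1$ is entered only from $i$, on the letter $0$. It follows that state $i$ reads each letter $\kappa q^{m-i}$ times, and that $*$ is visited $\kappa\Delta$ times. Counting all visits,
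$$n=\kappa\,(q+q^2+\dots+q^m+\Delta).$$
As the digits vary, the bracket runs through $q^{K-2}$ consecutive integers, all of which divide $n$. Every positive integer up to $q^{K-2}$ divides one of them. This proves (a).

For example, when $q=2$ and $K=3$ the brackets are $6$ and $7$. Three states therefore beat chance on every binary sequence whose period is not a multiple of $42$.

### Running All Tables at Once

Let $X$ be the disjoint union of the state sets of all $K^{qK}$ tables on $K$ states, and put $N=|X|=K^{qK+1}$ and $\Lambda=K!$. Words act on $X$.

For each table, choose a non-empty word of length at most $K^K$ whose image in that table is as small as possible. Concatenate these words, raise the result to the power $\Lambda$, and call it $\rho$. Then $|\rho|\le K^{O(K)}$, and no word has a smaller image than $Y=X\cdot\rho$.

Call a word a *loop* if it fixes every point of $Y$. The $\Lambda$th power of any map on $K$ points is idempotent, so $\rho$ is a loop. For any word $u$, the word $u\rho$ maps $Y$ into itself. It does so bijectively, since otherwise $\rho u\rho$ would have a smaller image than $\rho$. Each table contains at most $K$ points of $Y$, so $(u\rho)^\Lambda$ is a loop.

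**Definition 4 (Imbalance).** The vector $I(w)$ has a coordinate $(y,s,a)$ for each $y\in Y$, each state $s$ in the table of $y$, and each $a\in A$. When $w$ is read from $y$, this coordinate is
$$q\cdot\#\{\text{times }a\text{ is read in }s\}-\#\{\text{letters read in }s\}.$$
We write $I_y(w)$ for the coordinates belonging to $y$.

Let $D\le qKN$ be the dimension, and let $\|\cdot\|$ be the maximum norm. Appending one letter changes $I$ by at most $q$ in norm. If $w$ maps $Y$ into itself, then
$$I_y(ww')=I_y(w)+I_{y\cdot w}(w'). \tag{6}$$
If $x$ ends in $\rho$, then every period after the first starts in $Y$. Hence
$$\gamma_K(x)\le K\,\|I(x)\|/|x|. \tag{7}$$

### Cancelling the Imbalance

Form a directed graph $\Omega$ whose vertices are the maps $Y\to X$ induced by words, with an edge from $\omega$ to $\omega\cdot a$ for each letter $a$. It has at most $K^N$ vertices. It is strongly connected, because every word $u$ extends to the loop $(u\rho)^\Lambda$.

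Label the edge $(\omega,a)$ with the vector whose coordinate $(y,s,a')$ is
$$\mathbf 1[\omega(y)=s]\,\big(q\mathbf 1[a=a']-1\big).$$
Then $I(w)$ is the sum of the labels along the walk spelling $w$ from the identity vertex. The labels leaving any vertex sum to zero. So the stationary flow of the uniform random walk on $\Omega$ is a circulation that is positive on every edge and has total label zero.

Let $W$ be a walk that starts at the identity, visits every vertex, returns, and then reads $\rho$. We may take $|W|\le|\Omega|^2+|\rho|$. Subtract a small positive multiple of $W$ from the circulation, and decompose the rest into simple cycles. This puts $-I(W)$ in the cone generated by the total labels of simple cycles. By Carathéodory's theorem, we need only linearly independent labels $J_1,\dots,J_f$, with $f\le D$.

All these vectors have integer entries of size at most $U=q(|\Omega|^2+|\rho|)$. Cramer's rule gives integers $m_0\ge1$ and $m_1,\dots,m_f\ge0$, each at most $D!\,U^D$, with
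$$m_0I(W)+\sum_im_iJ_i=0.$$
Take $W^{m_0}$. Into its first copy, before the final $\rho$, splice $m_i$ turns of the $i$th cycle for each $i$. The resulting word $x$ ends in $\rho$ and has $I(x)=0$. Its length is at most
$$(D+1)\,D!\,U^{D+1}\le\exp(K^{O(K)}).$$
By (7), this proves (b). ∎

## VI. Hiding Better than a Random Sequence

Perfect hiding needs an enormous period. A period of only $K^{O(K)}$ is enough to break the square root law.

**Theorem 3.** *For all $n,K\ge2$,*
$$\Gamma(n,K)\le K^{CK}\,n^{-2/3}\ln n .$$

For large $n$ and $K\le c\ln n/\ln\ln n$, the right side is at most $n^{-3/5}$. By comparison, a random sequence typically concedes an advantage of order $n^{-1/2}$ even to a single state.

We keep the notation $\rho,Y,I,D,N,\Lambda$ of Section V, which also applies when $K=2$. Write $f\preceq f'$ for $f\le K^{O(K)}f'$. We may assume that $n\ge|\rho|$, since the bound is trivial otherwise. By (7), it suffices to find a word $x$ of length $n$, ending in $\rho$, with $\|I(x)\|\preceq n^{1/3}\ln n$.

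### Pieces

For a uniformly random word $u$ of length $t\ge1$, each coordinate of $I(u)$ is the final value of a martingale with mean zero and steps at most $q$. Azuma's inequality gives
$$\Pr\big[\|I(u)\|>\beta(t)\big]\le\frac1{2t},\qquad\beta(t)=q\sqrt{2t\ln(4Dt)}. \tag{8}$$

Put $t=\lceil n^{2/3}/\ln n\rceil$ and $T=t+|\rho|$. A *piece* is a word $u\rho$ with $|u|=t$ and $\|I(u)\|\le\beta(t)$. Let $w$ be a uniformly random piece. Since $\|I(u)\|\le qt$ always holds, discarding the exceptional words in (8) moves the mean of $I(u)$ by at most $q$. Thus
$$\|I(w)\|\preceq\sqrt{t\ln n},\qquad\|\mathbb EI(w)\|\le q+q|\rho|\preceq1. \tag{9}$$

### Averaging the Starting State

We would like to repeat a few pieces many times. However, the starting state of each repetition depends on the piece, which could bias the mean. We remove this dependence by first scrambling $Y$.

The pieces generate a permutation group on $Y$, whose orbits have at most $K$ points. Choose a list of $N$ pieces, with repetition allowed, that realises every edge of a spanning tree of each orbit. In one random step, we do nothing with probability $\frac12$. Otherwise we choose a piece from the list uniformly, and read either it or its $(\Lambda-1)$th power with equal probability. That power acts as the inverse of the piece on $Y$.

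On each orbit, the transition matrix is symmetric and positive semidefinite, and its entries on tree edges are at least $1/(4N)$. A Euclidean unit vector with sum zero has two entries differing by at least $K^{-1/2}$. The squared differences along the tree path between them sum to at least $K^{-2}$. Hence the spectral gap is at least $1/(4NK^2)$.

Let $\tau$ be the word read in $m=\lceil4NK^2\ln(Kt)\rceil\preceq\ln n$ such steps, independently of $w$. It consists of at most $m\Lambda$ pieces. For every $y$, the law of $y\cdot\tau$ is within $\ell_1$ distance $1/t$ of the uniform law on its orbit. Define a vector $V(\tau,w)$ by
$$V_y(\tau,w)=I_{y\cdot\tau}(w^\Lambda)=\sum_{j=0}^{\Lambda-1}I_{y\cdot\tau w^j}(w).$$
For each fixed $w$, the law of $y\cdot\tau w^j$ is just as close to uniform. So (9) gives
$$\|\mathbb EV\|\le\Lambda\big(\|\mathbb EI(w)\|+qT/t\big)\preceq1 .$$

### Rounding

By Carathéodory's theorem, $\mathbb EV$ is a convex combination $\sum_{i=0}^D\theta_iV(\tau_i,w_i)$. Put
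$$Q=\lfloor n/(\Lambda T)\rfloor-(D+1)m\Lambda-1 .$$
If $Q<0$, let $z$ be the empty word. Otherwise let $z$ be the concatenation of the loops
$$\tau_i\;w_i^{\Lambda\lfloor\theta_iQ\rfloor}\;\tau_i^{\Lambda-1},\qquad i=0,\dots,D.$$
By (6), the $i$th loop has imbalance $\lfloor\theta_iQ\rfloor V(\tau_i,w_i)+I(\tau_i^\Lambda)$. Therefore
$$\|I(z)\|\le Q\|\mathbb EV\|+\sum_i\big(\|V(\tau_i,w_i)\|+\|I(\tau_i^\Lambda)\|\big)\preceq\frac nt+\sqrt t\,(\ln n)^{3/2}.$$
Also $\Lambda T(Q-D-1)\le|z|\le n-\Lambda T$.

Whichever the sign of $Q$, the remaining length $n-|z|-|\rho|$ is non-negative and $\preceq t\ln n$. By (8), there is a word $u$ of this length with $\|I(u)\|\preceq\sqrt t\,\ln n$. The word $x=zu\rho$ has length $n$, and
$$\|I(x)\|\preceq n/t+\sqrt t\,(\ln n)^{3/2}\preceq n^{1/3}\ln n .$$
This proves Theorem 3. ∎

## VII. Discussion

The aggregating bound in [1] depends on the $K$-state predictors only through the logarithm of their number, which has order $K\ln K$. Theorem 1 shows that this same quantity governs their advantage on the hardest periodic sequence. In the range of part (c), neither the symmetries among the predictors nor any design of the sequence can reduce that advantage by more than a constant factor.

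This has a consequence for learning. Suitably tuned, the randomised weighted majority of $N_0$ predictors has expected regret at most $\sqrt{(T/2)\ln N_0}$ over $T$ steps [9]. The predictor in Theorem 1(c) has a cycle of length $R/r\le14qn$, and it may be started on that cycle. For a sequence satisfying (2), its gain therefore exceeds this regret over a number of periods that depends only on $q$. So the aggregate beats chance within constantly many periods on the best hidden sequences.

Some gaps remain. We have placed $\ln\ln n_K$ only between orders $K$ and $K\ln K$. The onset of the square root law is located only within a factor of order $\ln\ln n$, and we do not claim that the exponent $2/3$ below it is optimal. Our matching bounds also stop at $n/\ln^3n$ states, beyond which we can no longer assume (2).

## Appendix: Hashing with Few States

Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. A sum $Z=\sum_i\varepsilon_ia_i$ with independent uniform signs has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hence
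$$\mathbb E\Big|\sum_i\varepsilon_ia_i\Big|\ge\Big(\frac13\sum_ia_i^2\Big)^{1/2}. \tag{10}$$

To prove Lemma 3, we apply the CountSketch of [10] once for each letter. Composing sketches one tensor factor at a time is the idea of [11]. We include the short calculation.

A state is a pair $(j,\sigma)$ with $1\le j\le2h$ and $\sigma=\pm1$, starting from $(1,+1)$. At step $i$, the letter $a$ sends
$$(j,\sigma)\mapsto\big(G_i(j,a),\;\sigma\,\xi_i(j,a)\big).$$
All the indices $G_i(j,a)$ and signs $\xi_i(j,a)$ are independent and uniform. If $y$ leads to $(j,\sigma)$, we put $\chi(y)=\sigma\varepsilon_j$, where the $\varepsilon_j$ are further independent uniform signs.

Write $(j(u),\sigma(u))$ for the state reached on a prefix $u$. For $z\in A^{h-i}$, put
$$f_i(j,z)=\sum_{u\in A^i:\;j(u)=j}\sigma(u)F(uz),\qquad E_i=\sum_{j,z}f_i(j,z)^2 .$$
Then $E_0=\sum_yF(y)^2$.

Condition on the first $i<h$ steps. For each pair $p=(j,a)$, let $\phi_p$ be the vector $z\mapsto f_i(j,az)$. The squared Euclidean lengths of these vectors sum to $E_i$, and
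$$E_{i+1}-E_i=2\sum_{\{p,p'\}}\xi_{i+1}(p)\,\xi_{i+1}(p')\,\mathbf 1[G_{i+1}(p)=G_{i+1}(p')]\,\langle\phi_p,\phi_{p'}\rangle ,$$
where the sum is over unordered pairs with $p\neq p'$. Its terms have mean zero and are uncorrelated. The conditional variance is therefore
$$\frac4{2h}\sum_{\{p,p'\}}\langle\phi_p,\phi_{p'}\rangle^2\le\frac{E_i^2}h .$$
It follows that $\mathbb EE_h=E_0$ and $\mathbb EE_h^2\le(1+1/h)^hE_0^2\le3E_0^2$.

Finally, $Z=\sum_y\chi(y)F(y)=\sum_j\varepsilon_jf_h(j,\emptyset)$ has $\mathbb EZ^2=E_0$ and $\mathbb EZ^4\le3\,\mathbb EE_h^2\le9E_0^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{E_0}/3$. ∎
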